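# Finding Any Maximal Clique Is Complete for Polylogarithmic Depth under Randomised Quasi-Polynomial Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hopfield-style network, started at a clique, may come to rest at *any* maximal clique that contains it. Jagota showed that it evaluates CNF formulae whichever one it reaches. We show that it can evaluate arbitrary Boolean formulae. A formula of depth $h$ is transformed to a random graph on $2^{O(h^2\log h)}$ vertices, and the stable state gives its value with probability at least $2/3$. This holds for every rule of breaking ties, however powerful, provided that the rule is not told how the input is wired in or where the answer is read. In this sense, networks of quasi-polynomial size compute exactly the functions that have non-uniform circuits of polylogarithmic depth. It follows that a maximal clique (or maximal independent set) can be found by constant-depth threshold circuits of quasi-polynomial size if and only if every function in NC has such circuits. We also show that, with no randomness and nothing hidden, networks of polynomial size evaluate all threshold circuits of constant depth and polynomial size.

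## 1 Introduction

The Hopfield network [10] computes by descending to a local minimum of an energy function. In the variant studied by Jagota [12], the local minima are the maximal cliques of a stored graph. Jagota proposed to treat this *Maximal-Clique machine* as a general model of computation: a problem is transformed to a graph, a question to an initial state, and the answer is read from the stable state. His machine is non-deterministic, because many units may tie for the next switch. His method of evaluating CNF formulae works however the ties are broken. We ask how much more can be computed in this way. In the language of complexity theory, we ask how hard it is to find *some* maximal clique or, in the complement graph, some maximal independent set.

Much is known when the choice of clique is prescribed, or is left to the designer of an algorithm. Cook [7] showed that finding the lexicographically first maximal clique is P-complete. Karp and Wigderson [14] showed that some maximal clique can be found in NC, and simpler algorithms followed [17, 2]. Breaking ties in random order is also fast in parallel [4, 8].

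Less is known about hardness when every maximal clique is acceptable. The usual gate-by-gate reductions fail, since any vertex lies in some maximal clique, including a vertex that stands for the wrong value of a gate. The problem is at least as hard as counting, because all maximal matchings of $K_{a,b}$ have size $\min(a,b)$. We know of no stronger hardness result for circuits. There are lower bounds for distributed algorithms [16], and conditional ones for component-stable massively parallel algorithms [9]. Both restrict the part of the graph on which the decision at a vertex may depend.

Our main result has no such restriction. It says that any procedure for finding maximal cliques in graphs on $2^{O(h^2\log h)}$ vertices can be used to evaluate formulae of depth $h$. The reduction is randomised and makes one call. Each vertex is kept or removed according to at most two input bits, and the answer is whether the clique avoids one set of vertices. For comparison, writing the formula in CNF may take a number of clauses doubly exponential in $h$. Together with the NC algorithms, our result determines the power of the machine, used in this randomised way, at quasi-polynomial size.

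The idea is as follows. Our graph is covered by *blocks*, each of which can hold at most one active unit. A counting argument forces every stable state to avoid most blocks of one kind and to enter most blocks of a second kind. We then plant a block whose kind is the value of the formula. We can do this without knowing the value, and the planted block is well hidden among the others of its kind.

Several ingredients are borrowed. Disguising vertices by adding neighbours that are cheap to cover is the idea behind the lower bounds of Kuhn, Moscibroda and Wattenhofer [16] and of Kapralov et al. [13]. We use Barrington's theorem [3], and we randomise its programs in the spirit of Kilian [15] and of randomised encodings [11]. Moitra, Mossel and Sandon [18] used Barrington's theorem to show that inference on a broadcast tree can be $\mathrm{NC}^1$-hard. Our random graphs are a form of the configuration model [5]. The new step is the distribution of Section 4, which turns such an inference into something that every maximal clique has to perform.

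### Outline

Section 2 describes the network. Section 3 says how problems are mapped onto it and states the main theorem. Section 4 constructs a distribution on vertex types. Section 5 builds a random graph from it and shows that the stable states of this graph are constrained. Section 6 gives the transformation and proves the main theorem. Section 7 draws the consequences for formulae and circuits. Section 8 treats the machine without randomness. Section 9 concludes.

## 2 Model

A graph $G$ on $n$ vertices is stored by giving weight $1$ to its edges and weight $\rho<-2n-2$ to its non-edges. Every unit has the same small positive bias. In each cycle the network switches one unit, chosen among those that lower the energy most. We need only the following property.

**Fact 1** ([12], Theorem 1 and Section 3) *If the active units form a clique, then the next switch turns ON a unit adjacent to all of them, and any such unit may be chosen. The network rests when there is none.*

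It is convenient to work with complements. Let $H$ be a graph on $[m]=\{1,\dots,m\}$. Add two vertices $u_v,\bar u_v$ for each $v\in[m]$, with edges $u_v\bar u_v$ and $\bar u_vv$. Let $G(H)$ be the complement of the result. To *present* a set $V'\subseteq[m]$, we start the network at the clique
$$\{u_v: v\in V'\}\cup\{\bar u_v: v\notin V'\}.$$

**Lemma 1** *Suppose that $G(H)$ is stored and $V'$ is presented. The possible final states are the unions of the initial state with the maximal independent sets of $H[V']$.*

**Proof:** The units adjacent to the whole initial state are those of $V'$, and on them $G(H)$ is the complement of $H[V']$. Now apply Fact 1. □

### Circuits

The *depth* of a Boolean function is the least depth of a circuit for it with NOT gates and two-input AND and OR gates. A *threshold circuit* has NOT gates and gates of any fan-in that test whether at least a given number of their inputs are $1$. Its size is its number of wires. *Quasi-polynomial* in $k$ means at most $2^{(\log k)^{O(1)}}$. Circuit families may be non-uniform.

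A *permutation program* of width $q$ is a sequence of instructions, together with a start state and an accept state in $[q]$. Each instruction names an input variable and gives a permutation of $[q]$ for each of its two values. The program accepts $x$ if the permutations selected by $x$, applied in order, carry the start state to the accept state. We use two published results.

**Fact 2** (Barrington [3]) *A function of depth $h$ has a permutation program of width $5$ and length $4^h$.*

**Fact 3** (Karp and Wigderson [14], Luby [17]) *There are circuits of polynomial size, fan-in two and depth $(\log n)^{O(1)}$ that find a maximal independent set in every graph on $n$ vertices.*

## 3 Problem Solving under Arbitrary Tie-Breaking

**Definition 1** *An* encoding *of size $m$ for $f:\{0,1\}^k\to\{0,1\}$ is a probability distribution on triples consisting of*

1. *a graph $H$ on $[m]$;*
2. *a label for each vertex, which is a constant or a conjunction of at most two literals;*
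3. *an output set $R\subseteq[m]$.*

*For an input $x$, let $V_x$ be the set of vertices whose labels are true. A* solver *is any rule, possibly randomised, that is given $H$, $V_x$ and $x$ and returns a maximal independent set $I$ of $H[V_x]$. The* answer *is $1$ if $I\cap R=\emptyset$ and $0$ otherwise. The encoding has* error $\varepsilon$ *if, for every $x$ and every solver, the answer differs from $f(x)$ with probability at most $\varepsilon$.*

By Lemma 1, a solver is the same thing as a rule for breaking ties in a network of $3m$ units. It knows the stored graph, the initial state, the input and the distribution, and its computing power is unlimited. It is not given the labels or $R$.

**Theorem 1** *Let $q\ge2$, $d\ge1$ and $0<\varepsilon<1/2$. If $f$ has a permutation program of width $q$ and length $2^d$, then $f$ has an encoding of error $\varepsilon$ and size $(qd/\varepsilon)^{O(d^2)}$.*

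**Remark:** For this way of reading the answer, $R$ has to be hidden. A solver that knew $R$ could begin with any vertex of $R\cap V_x$.

In Sections 4 to 6 we fix the program and put
$$\eta=\frac{\varepsilon}{1200\,d}.$$

## 4 Claims and Types

### Splitting a claim

For $0\le l\le d$, cut the program into $2^l$ consecutive stretches of equal length. A *claim of level $l$* is a statement "the stretch $J$ carries state $\alpha$ to state $\beta$", where $J$ is one of these stretches. Its truth value depends on $x$. Acceptance is a claim of level $0$, and a claim of level $d$ depends on only one variable.

To *split* a claim of level $l<d$, choose $\gamma\in[q]$ uniformly. Form the two claims "the first half of $J$ carries $\alpha$ to $\gamma$" and "the second half of $J$ carries $\gamma$ to $\beta$".

For a string of bits $y$, let $\sigma(y)=1$ if $y$ has an even number of zeros, and $\sigma(y)=-1$ otherwise.

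**Lemma 2** *The distribution of the pair of truth values obtained by splitting depends only on the truth value $c$ of the claim. Writing it as $\nu_c$, we have*
$$\nu_1-\nu_0=\sigma/q,\qquad \nu_0(11)=0,\qquad \nu_1(10)=0 .$$

**Proof:** Let $\alpha'$ be the image of $\alpha$ under the first half, and $\beta'$ the preimage of $\beta$ under the second. The claim says that $\alpha'=\beta'$. The new claims say that $\gamma=\alpha'$ and that $\gamma=\beta'$. So $\nu_1$ gives mass $1/q$ to $11$ and $1-1/q$ to $00$. Likewise $\nu_0$ gives mass $1/q$ to each of $10$ and $01$, and $1-2/q$ to $00$. □

### A distribution on types

A *type* is an array $z$ of bits with rows $y_0,\dots,y_d$ and three columns. The *colour* of a column is its string of bits in rows $0,\dots,d-1$. Thus the last row belongs to no colour. A type is *present* if $y_d=111$. The *signal* type has $y_0=011$ and all other rows equal to $111$.

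Let $\pi(0)=\eta$ and $\pi(1)=1-\eta$. For any array $u$ of bits, let $\pi(u)$ be the product of $\pi$ over its entries. Put
$$K_l=\eta^{-3}\big((q+2)\eta^{-3}\big)^l .$$
We define weights $M_l$ on arrays with rows $0,\dots,l$. Let $M_0(011)=1$, and let $M_0$ be zero elsewhere. For $l\ge1$, an array $u$ with rows $0,\dots,l-1$, and a further row $y$, let
$$M_l(u,y)=\sigma(y)\,M_{l-1}(u)+[y\ne111]\,(q+1)K_{l-1}\,\pi(u). \tag{1}$$
Here $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. Finally, put
$$Z=7(q+1)K_{d-1},\qquad \mu=M_d/Z .$$

**Lemma 3** *The weights have the following properties.*

1. *$0\le M_l\le K_l\,\pi$ for all $l$.*
2. *$M_l(u,y)\ge M_{l-1}(u)$ for every $y$, and $M_l(u,y)\ge qK_{l-1}\pi(u)$ if $y\neq111$.*
3. *$\mu$ is a probability distribution. Under it, the bits in rows $0,\dots,d-1$ are independent, each with distribution $\pi$.*
4. *The all-ones type has probability $0$, and the signal type has probability $1/Z$.*

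**Proof:** Part 1 holds for $l=0$. Assume it for $l-1$. By (1), $M_l(u,111)=M_{l-1}(u)$, and for $y\ne111$,
$$qK_{l-1}\pi(u)\le M_l(u,y)\le(q+2)K_{l-1}\pi(u).$$
This gives part 2. Since $\pi(y)\ge\eta^3$, it also gives part 1 for $l$.

The values of $\sigma$ on the eight possible rows sum to zero. Hence $\sum_yM_d(u,y)=Z\pi(u)$, which is part 3. Part 4 follows from $M_l(u,111)=M_{l-1}(u)$. □

### Sampling a type with one bit unknown

A *symbol of level $l$* is a constant, a claim of level $l$, or the negation of such a claim. An array of symbols takes a value once $x$ is given. The next lemma is the central step. It lets us condition on a bit that we cannot evaluate, at the cost of two new symbols about stretches half as long.

**Lemma 4** *Let $l<d$ and let $s$ be a column. Let $a=(a_0,\dots,a_{d-1})$, where $a_l$ is a symbol of level $l$ and the other entries are constants. There is a random procedure, not depending on $x$, that returns an array of symbols with these properties.*

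1. *Rows $0,\dots,d-1$ of column $s$ form $a$.*
2. *The two entries of row $l+1$ outside column $s$ are symbols of level $l+1$. Apart from these two and $a_l$, all entries are constants.*
3. *For every $x$, the value of the array has distribution $\mu$ conditioned on the colour of column $s$ being the value of $a$.*

**Proof:** If $a_l$ is a constant, sample from the conditional distribution directly. So suppose that $a_l$ is a claim $C$ or its negation.

Write a type as $(b,e,w)$. Here $b$ is the bit in row $l$ and column $s$, $e$ is the pair of bits in row $l+1$ outside column $s$, and $w$ is everything else. We consider only those $w$ that agree with the constants of $a$. Put
$$p_b(w,e)=M_d(b,e,w)/\pi(b).$$
By Lemma 3.3, the required conditional distribution is $p_b$ divided by a constant that is *the same for $b=0$ and $b=1$*.

Unrolling (1) gives
$$M_d(z)=M_l(y_0,\dots,y_l)\prod_{i>l}\sigma(y_i)\;+\;\sum_{j>l}[y_j\ne111]\,(q+1)K_{j-1}\,\pi(y_0,\dots,y_{j-1})\prod_{i>j}\sigma(y_i).$$
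After division by $\pi(b)$, the sum over $j$ does not depend on $b$. Let $u_b$ denote rows $0,\dots,l$, and let $\pi'=\pi(u_b)/\pi(b)$, which also does not depend on $b$. Then $p_1(w,e)-p_0(w,e)$ is $\sigma(e)$ times a function of $w$. By Lemma 3.1, the absolute value of that function is
$$\left|\frac{M_l(u_1)}{\pi(1)}-\frac{M_l(u_0)}{\pi(0)}\right|\le K_l\pi' .$$
If $e\ne11$, then $y_{l+1}\ne111$, and Lemma 3.2 gives
$$p_b(w,e)\ge M_{l+1}(u_b,y_{l+1})/\pi(b)\ge qK_l\pi'.$$

Let $P_c$ be the required distribution of $(w,e)$ when $C$ has truth value $c$. We have shown that there is a real function $g$ with
$$P_1(w,e)-P_0(w,e)=g(w)\sigma(e),\qquad P_c(w,e)\ge q\,|g(w)|\ \text{ for } e\ne11 . \tag{2}$$

For each $w$ we now separate a part of $P_c$ that does not depend on $c$.

(a) Suppose $g(w)\ge0$. Put $Q(w,e)=P_0(w,e)-q\,g(w)\,\nu_0(e)$. This is non-negative, by (2) when $e\ne11$ and because $\nu_0(11)=0$. By Lemma 2 and (2), for both values of $c$,
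$$P_c(w,e)=Q(w,e)+q\,|g(w)|\,\nu_c(e).$$

(b) Suppose $g(w)<0$. Let $\nu'_c$ be $\nu_c$ with the second bit negated, so that $\nu'_1-\nu'_0=-\sigma/q$ and $\nu'_1(11)=0$. Put $Q(w,e)=P_1(w,e)-q\,|g(w)|\,\nu'_1(e)$. As before this is non-negative, and for both values of $c$,
$$P_c(w,e)=Q(w,e)+q\,|g(w)|\,\nu'_c(e).$$

Summing over $w$ and $e$ shows that the numbers $Q(w,e)$ and $q|g(w)|$ together have total $1$. The procedure is as follows. With probability $Q(w,e)$, use the constants $w$ and $e$. With probability $q|g(w)|$, use the constants $w$, split $C$, and put the two new claims in the positions of $e$, negating the second if $g(w)<0$. In either case put $a_l$ in the position of $b$. None of this depends on $x$, and the value of $(w,e)$ has distribution $P_c$. □

## 5 Configurations and Their Stable States

Set
$$D=\lceil Z/\eta\rceil,\qquad t=D\sum_{l=0}^{d-1}(2D-2)^l,\qquad m=\left\lceil \frac{48\,t^2}{\varepsilon}\Big(\frac2\eta\Big)^d\right\rceil,\qquad N=\frac mD .$$
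We have $D=(qd/\varepsilon)^{O(d)}$ and $D\le t\le(2D)^d$. Hence $m=(qd/\varepsilon)^{O(d^2)}$ and $2^d\le\eta N$.

A *division* of a set of $n$ elements is a partition into $\lfloor n/D\rfloor$ *full* blocks of size $D$ and at most one smaller block.

**Definition 2** *A* configuration *$\omega$ assigns to each vertex of $[m]$ a type of positive probability under $\mu$. For each column $s$ and colour $a$, it also specifies a division of the set of vertices whose column $s$ has colour $a$. Let $n_{s,a}$ be the size of this set. The configuration is* balanced *if $n_{s,a}\le(1+1/t)\,\pi(a)\,m$ for all $s$ and $a$.*

Every vertex thus lies in three blocks, one for each column, and every block has a colour. Let $H(\omega)$ be the graph in which two vertices are adjacent when they share a block. A *solution* of $\omega$ is a maximal independent set of the subgraph induced by the vertices of present type.

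Let $\mathbf A$ be the distribution on configurations in which the types are drawn independently from $\mu$ and the divisions are then drawn uniformly and independently.

Two colours are special:
$$a^1=11\cdots1,\qquad a^0=01\cdots1 .$$
Note that $\pi(a^1)\ge1-d\eta\ge1/2$ and $\pi(a^0)\le\eta$. For $b\in\{0,1\}$, a *$b$-block* is a full block of column 1 with colour $a^b$. For a solution $I$, a $1$-block is *wrong* if it meets $I$, and a $0$-block is *wrong* if it does not. If $\omega$ is balanced, let $W_b(\omega)$ be the largest number of wrong $b$-blocks over all solutions. Otherwise let $W_b(\omega)=0$.

**Lemma 5** *For $b=0,1$, the expectation of $W_b$ under $\mathbf A$ is at most $150\,d\eta\cdot\pi(a^b)N$.*

**Proof:** Let $\omega$ be balanced and let $I$ be a solution. No vertex has the all-ones type, so every present vertex lies in a block whose colour is not $a^1$. There are at most $3(2d\eta N+2^d)$ such blocks, and each contains at most one vertex of $I$. Hence
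$$|I|\le9\,d\eta N. \tag{3}$$
The $1$-blocks are disjoint, so $W_1\le9d\eta N\le18d\eta\,\pi(a^1)N$.

For $b=0$, put $\lambda=D/Z\ge1/\eta$, and let $X_B$ be the number of signal vertices in a block $B$. Under $\mathbf A$, given the colours and divisions of one column, the types are independent, each being conditioned only on its colour in that column. So for a block $B$ of that column, $X_B$ is binomial. We use this twice.

First, a $0$-block has mean $\lambda/\pi(a^0)$. Call it *poor* if $X_B$ is less than half of this. By Chebyshev's inequality it is poor with probability at most $4\pi(a^0)/\lambda\le4\eta$. So the expected number of poor blocks is at most $4\eta\,\pi(a^0)N$.

Second, in columns 2 and 3 only blocks of colour $a^1$ contain signal vertices. There are at most $2(N+1)\le4N$ of these, and each has mean and variance at most $2\lambda$. Apply the inequality $\max(\xi-2\lambda,0)\le \xi^2/(8\lambda)$ to the deviation $\xi$ of $X_B$ from its mean. It shows that $\max(X_B-4\lambda,0)$ has expectation at most $1/4$. So the sum $Y$ of these quantities over the blocks of columns 2 and 3 has expectation at most $N$.

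Now take a wrong $0$-block. Its signal vertices are present and are not in $I$. By maximality, each of them shares a block of column 2 or 3 with a vertex of $I$. At most $2|I|$ such blocks meet $I$, and by (3) they contain at most $72\,d\eta\lambda N+Y$ signal vertices. Hence the number of wrong $0$-blocks that are not poor is at most
$$\frac{2\pi(a^0)}{\lambda}\,\big(72\,d\eta\lambda N+Y\big).$$
This bound does not involve $I$. Taking expectations and adding the poor blocks gives at most
$$(4\eta+144\,d\eta+2/\lambda)\,\pi(a^0)N\le150\,d\eta\,\pi(a^0)N. \qquad\square$$

## 6 Permutation Program Problems

### Transformation

We construct the encoding in five steps, none of which looks at $x$.

1. Create a *root block* of column 1 and level $0$, with $D$ new vertices. Its symbolic colour has the claim "the program accepts" in entry $0$, and ones elsewhere. Give each new vertex an array by an independent call to Lemma 4.

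2. For $l=1,\dots,d-1$, take each vertex $v$ created at level $l-1$. For each of the two columns $s$ other than that of the block in which $v$ was created, make a block of column $s$ and level $l$. It consists of $v$ and $D-1$ new vertices. Its symbolic colour is the colour of column $s$ in the array of $v$. Give each new vertex an array by an independent call to Lemma 4.

3. The blocks made so far form the *tree*. It has $t$ vertices, and its shape is fixed. Place them in $[m]$ by a uniformly random injection. Give the other $m-t$ vertices independent types from $\mu$.

4. For each column $s$ and colour $a$, take the vertices that have colour $a$ in column $s$ and lie in no tree block of that column. Choose a uniformly random division of them, independently for each pair $(s,a)$.

5. Let $H$ join the vertices that share a block. Label each vertex with the conjunction of the three entries in its last row. Let $R$ be the root block.

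We check that this is well defined. By Lemma 4, the array of a vertex created at level $l$ in column $s$ can be non-constant in only three places. One is row $l$ of column $s$, and the others are row $l+1$ of the other two columns. So the colours used in step 2 have the form that Lemma 4 requires.

The only tree vertices that take part in step 4 are those created at level $d-1$, and they take part through their other two columns. The colours of these columns are constant, since row $d$ belongs to no colour. Finally, a last row has at most two non-constant entries, and each depends on one variable. So the labels have the form required by Definition 1.

### The root block is hidden

Fix an input $x$ and put $b=f(x)$. Evaluating all symbols at $x$ gives a configuration $\omega$. We have $H=H(\omega)$, the set $V_x$ consists of the present vertices, and $R$ is a $b$-block. Let $\mathbf B(\omega,R)$ be the probability of obtaining the pair $(\omega,R)$.

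**Lemma 6**

1. *Under $\mathbf B$, the configuration is unbalanced with probability at most $\varepsilon/4$.*
2. *If $\omega$ is balanced and $R$ is one of its $b$-blocks, then*
$$\mathbf B(\omega,R)\le\frac{6\,\mathbf A(\omega)}{\pi(a^b)N}.$$

**Proof:**

Part 1 - The number $n_{s,a}$ is at most $t$ plus a binomial variable with parameters $m-t$ and $\pi(a)$. We have $\pi(a)m\ge\eta^dm\ge48\,t^22^d/\varepsilon$, so $t\le\pi(a)m/(2t)$. For $n_{s,a}$ to be too large, the binomial variable must therefore exceed its mean by $\pi(a)m/(2t)$. By Chebyshev's inequality this has probability at most
$$\frac{4t^2}{\pi(a)m}\le\frac{\varepsilon}{12\cdot2^d}.$$
There are $3\cdot2^d$ pairs $(s,a)$.

Part 2 - Let $r$ be the number of tree blocks, so that $t=1+r(D-1)$. Let $\Phi(n)$ be the number of divisions of an $n$-element set, and let $z_v$ be the type of $v$ in $\omega$. Then
$$\mathbf A(\omega)=\prod_v\mu(z_v)\Big/\prod_{s,a}\Phi(n_{s,a}).$$

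We first count the injections in step 3 that can lead to $(\omega,R)$. Such an injection maps the root block onto $R$, and each tree block onto a full block of $\omega$ in the same column. There are $D!$ choices on the root block. The image of each later block is determined by the image of its old vertex, which leaves at most $(D-1)!$ choices. So there are at most $D\,((D-1)!)^r$ such injections. Since $m\ge t^2$, each has probability
$$\frac1{m(m-1)\cdots(m-t+1)}\le\frac2{m^t}.$$

Fix one of them. For a tree block $B$, let $a_B$ be the colour of its image, and let $n_B$ be the corresponding number $n_{s,a}$. Consider a vertex created in $B$. By Lemma 4.3, given all earlier choices, its type has distribution $\mu$ conditioned on the colour of $B$. This depends on the earlier symbols only through their values. Hence the probability that all types agree with $\omega$ is
$$\frac1{\pi(a^b)}\;\prod_B\pi(a_B)^{-(D-1)}\;\prod_v\mu(z_v).$$
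The first factor appears because the root block has $D$ new vertices rather than $D-1$.

Let $r_{s,a}$ be the number of tree blocks with column $s$ and colour $a$. Given the types, step 4 agrees with $\omega$ with probability
$$\prod_{s,a}1/\Phi(n_{s,a}-r_{s,a}D).$$
Counting divisions with one marked full block gives $\Phi(n)\lfloor n/D\rfloor=\binom nD\Phi(n-D)$ for $n\ge D$. Since $D\lfloor n/D\rfloor\ge n-D+1$, it follows that
$$\frac{\Phi(n)}{\Phi(n-D)}\le\frac{n^{D-1}}{(D-1)!}.$$
Apply this once for each tree block. The probability of $\omega$, given the injection, is then at most
$$\frac{\mathbf A(\omega)}{\pi(a^b)\,((D-1)!)^r}\prod_B\Big(\frac{n_B}{\pi(a_B)}\Big)^{D-1}.$$
As $\omega$ is balanced, the last product is at most $(1+1/t)^{t-1}m^{t-1}\le3m^{t-1}$. Summing over the injections gives
$$\mathbf B(\omega,R)\le\frac{6D\,\mathbf A(\omega)}{\pi(a^b)\,m}. \qquad\square$$

**Proof of Theorem 1:** Fix $x$ and a solver. We may also fix the solver's random choices, since they are independent of the encoding. The pair $(H,V_x)$ is determined by $\omega$, so the solver returns a solution $I(\omega)$ that depends on $\omega$ alone. The answer differs from $b=f(x)$ exactly when $R$ is wrong for $I(\omega)$. By Lemmas 6 and 5, this has probability at most
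$$\frac\varepsilon4+\sum_\omega W_b(\omega)\,\frac{6\,\mathbf A(\omega)}{\pi(a^b)N}\;\le\;\frac\varepsilon4+900\,d\eta\;=\;\varepsilon .$$
The size is $m=(qd/\varepsilon)^{O(d^2)}$. □

**Remark:** Regard each vertex as the triple of its blocks. A solution is then a maximal family of disjoint triples. So Theorem 1 already applies to procedures that find a maximal three-dimensional matching.

## 7 Formula and Circuit Problems

We can now say which functions the machine computes.

**Theorem 2** *Let $f$ be a Boolean function of $k$ variables.*

1. *If $f$ has depth at most $h$, where $h\ge2$, then it has an encoding of error $1/3$ and size $2^{O(h^2\log h)}$.*
2. *If $f$ has an encoding of error $1/3$ and size $m$, then it has depth $(\log m)^{O(1)}+O(\log k)$.*

*Hence a family of functions has encodings of error $1/3$ and quasi-polynomial size if and only if it has polylogarithmic depth.*

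**Proof:**

Part 1 - Use Fact 2 and Theorem 1 with $q=5$ and $d=2h$.

Part 2 - Consider the following solver. It deletes the edges at all vertices outside $V_x$, runs the circuit of Fact 3 on the resulting $m$-vertex graph, and intersects the output with $V_x$. For a fixed outcome of the encoding, its answer is a function of $x$ of depth $(\log m)^{O(1)}$.

We remove the randomness as in [1]. The majority of $O(k)$ independent answers is wrong with probability less than $2^{-k}$. So some fixed choice of $O(k)$ outcomes is right for every $x$. Taking the majority adds depth $O(\log k)$. □

For example, formulae of polynomial size have depth $O(\log k)$, and so does membership of a string of length $k$ in a fixed regular language. Both are decided by networks with $k^{O(\log k\,\log\log k)}$ units.

Since the solver is arbitrary, the same argument turns any fast algorithm for maximal cliques into a fast algorithm for formulae.

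**Theorem 3** *Suppose that for each $n$ a threshold circuit of size $S(n)$ and depth $T(n)$ maps the adjacency matrix of every $n$-vertex graph to one of its maximal cliques. Then every function of $k$ variables and depth at most $h$, where $h\ge2$, has a threshold circuit of size $O(k(S(m)+m^2))$ and depth $T(m)+O(1)$, for some $m=2^{O(h^2\log h)}$.*

**Proof:** Take the encoding of Theorem 2.1. Build a solver as in Theorem 2.2, using the given circuit on the complement graph. For a fixed outcome of the encoding, each entry of the matrix fed to this circuit depends on at most four input bits. The answer is the negation of an OR, over $v\in R$, of the AND of the label of $v$ and output bit $v$. As before, fix $O(k)$ outcomes and take the majority, now with one gate. □

**Corollary 1** *Maximal cliques can be found by threshold circuits of constant depth and quasi-polynomial size if and only if every function in NC has such circuits. The same holds for maximal independent sets.*

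**Proof:** One direction is Theorem 3, because a composition of quasi-polynomial bounds is quasi-polynomial. The other is Fact 3, applied to each output bit. The two search problems are exchanged by complementing the graph. □

There is also a consequence at polynomial size.

**Corollary 2** *Suppose that in Theorem 3 the size $S$ is polynomial and $T\ge1$ is non-decreasing. Then every family of depth $O(\log k)$ has threshold circuits of polynomial size and depth*
$$O\big(T(k^{O(1)})\sqrt{\log k\,\log\log k}\,\big).$$

**Proof:** Write the function as a formula of depth $O(\log k)$, which has polynomial size. Cut it into $O(\sqrt{\log k\log\log k})$ layers of depth $h=\lceil\sqrt{\log k/\log\log k}\,\rceil$. Replace each piece by the circuit of Theorem 3. For this $h$ we have $m=k^{O(1)}$. □

The best general simulation of this kind that we know has depth $O(\log k/\log\log k)$ [6]. Finding maximal cliques in polynomial size and depth $o(\sqrt{\log n}/(\log\log n)^{3/2})$ would improve on it.

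## 8 Threshold Circuit Problems

The CNF construction of [12] uses no randomness and hides nothing. The initial state is a truth assignment, and the answer is read from the *size* of the stable state. We show by an elementary argument that this too goes well beyond CNF.

**Definition 3** *A* counter *is a graph $H$ whose vertices are labelled with conjunctions of any number of literals, such that for each $x$ all maximal independent sets of $H[V_x]$ have the same size. This size is its* value *at $x$.*

One vertex gives a counter for a literal, and $j$ isolated vertices with empty conjunctions give the constant $j$.

**Lemma 7** *From counters with values $a,a'$ on $n,n'$ vertices, one obtains a counter for $a+a'$ on $n+n'$ vertices, and counters for $aa'$ and $\min(a,a')$ on $nn'$ vertices.*

**Proof:** For the sum, take the disjoint union. For the other two, take the pairs $(u,v)$, each labelled with the conjunction of the two labels. If either value is $0$, no pair has a true label, so assume that both are positive.

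For the product, join $(u,v)$ to $(u',v')$ if $u,u'$ are adjacent, or if $u=u'$ and $v,v'$ are adjacent. A maximal independent set consists of a maximal independent set of the first counter together with, for each of its members, one of the second.

For the minimum, join two distinct pairs if in some coordinate they are equal or adjacent. An independent set projects injectively to an independent set in each counter, so its size is at most $\min(a,a')$. If it is smaller, both projections can be extended, and therefore so can the set. □

**Theorem 4** *Let $f$ have threshold circuits of constant depth and polynomial size. Then there are graphs of polynomial size, with a vertex for each literal, and integers $\theta$, with the following property. Started at the literals true under $x$, the network rests at a state of size $\theta+f(x)$, however ties are broken.*

**Proof:** For each gate $g$ we construct counters whose values exceed $g(x)$ and $1-g(x)$ by constants. Literals start the induction, and a NOT gate exchanges the two counters.

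Consider a threshold gate. Add the first counters of its inputs, and separately add the second counters. We get values $a$ and $a'$ whose sum is a constant $A$. The value of the gate is $\varphi(a)$ for some $\varphi:\{0,\dots,A\}\to\{0,1\}$. Put
$$\psi(j)=\varphi(j)+A^2-(A-j)^2,\qquad \delta_j=\psi(j)-\psi(j-1)\quad(1\le j\le A),\qquad \delta_{A+1}=0 .$$
For $j<A$ we have $\delta_j-\delta_{j+1}=2+2\varphi(j)-\varphi(j-1)-\varphi(j+1)$. Also $\delta_A=1+\varphi(A)-\varphi(A-1)$. So every $\delta_j-\delta_{j+1}$ is an integer between $0$ and $4$. Moreover,
$$\varphi(a)+A^2=\varphi(0)+\sum_{j=1}^A(\delta_j-\delta_{j+1})\min(a,j)+a'a' .$$
Lemma 7 gives a counter for the right side. If the counters for $a$ and $a'$ have $n$ vertices together, then $A\le n$, and the new counter has at most $6n^3$ vertices. The same works for $1-\varphi$. A constant number of layers keeps the size polynomial.

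Finally, as in [12], add a vertex for each of the $2k$ literals. Join it to its negation, and to the counter vertices whose labels contain its negation. Store the complement of this graph. By Fact 1, the final size is $k$ plus the value of the output counter. □

## 9 Conclusion

We have shown that arbitrary tie-breaking does not stop the Maximal-Clique machine from evaluating formulae. With a hidden random encoding and quasi-polynomially many units, it computes exactly the functions of polylogarithmic depth. The same transformation shows that finding any maximal clique, or any maximal independent set, is complete for that class under randomised quasi-polynomial reductions. This is a completeness result, and it does not by itself give an unconditional lower bound for threshold circuits.

Three questions remain. We do not know whether formulae have encodings of polynomial size. We do not know whether Theorem 4 extends to all formulae, even at quasi-polynomial size. Lastly, our vertices lie in three blocks because the two halves of a claim need two blocks besides that of the claim itself. Whether maximal matching in ordinary graphs is equally hard is left open.
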